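# Adaptation versus Exponential Confidence in Density Estimation based on the Fourier–Legendre Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L_2$ error probabilities for estimators of a possibly unbounded density on $[-1,1]$, with smoothness $\beta$ measured by the decay of the Fourier–Legendre series. An estimator that attains the rate $n^{-\beta/(2\beta+1)}$ uniformly on the smoothness balls of every order $\beta>0$ cannot have stretched-exponential error probabilities at any polynomial accuracy, even at the uniform density. For adaptation over $\beta\ge b$ we find the exact order of the best exponent: nothing is lost if and only if $b\ge1$. The loss also disappears under the tail condition of Ostrovsky and Zelikov, where their estimator, with its search started at degree $\log n$, has the optimal exponent for every $\beta$. At a fixed multiple of the rate, this improves their exponent for $\beta\ge1/2$. For $\beta<1/2$ their exponent is unattainable by any estimator.

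**Keywords:** adaptive estimation, density, Legendre polynomials, lower bound, oracle inequality, confidence interval.

*Mathematics Subject Classification:* 62G07 (primary); 62G15, 41A10 (secondary).

## 1. Introduction.

Adaptation to unknown smoothness usually costs nothing in $L_2$. For densities this goes back to (Efroimovich, 1985), and in the form of oracle inequalities to (Birgé, Massart, 1997).

In (Ostrovsky, Sirota, 2004) an exponential error bound is stated for an adaptive trigonometric estimator of a bounded density. In (Ostrovsky, Zelikov, 2007) the basis is that of Legendre, and boundedness is dropped. Both papers use a tail condition $(\gamma1)$, a form of what (Szabó, van der Vaart, van Zanten, 2015) later called a polished tail. Their selection rule is of the quasi-optimality type studied in (Bauer, Reiß, 2008).

Later work treats unbounded densities without a tail condition. In (Birgé, 2014) this is done for general models, and the influence of $\|f\|_\infty$ on the risk is exhibited. In (Lerasle, 2012) sharp oracle inequalities are proved with failure probability $C\exp(-\frac12\log^\kappa n)$, $\kappa>1$, under an assumption restricting the collection of models. It is natural to ask whether one estimator can combine full adaptivity with exponential confidence.

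In (Ma, Verchand, Samworth, 2024) high-confidence lower bounds are developed for a given parameter class. Obstructions to adaptation are known for linear functionals (Lepski, 1990), (Brown, Low, 1996), (Cai, Low, 2006), and for the confidence level in heavy-tailed mean estimation (Devroye et al., 2016). We know of no earlier result of the following kind for the global $L_2$ loss.

**We prove that, on the Legendre smoothness balls with no bound on $\|f\|_\infty$, adaptation over $\beta\ge b$ lowers the best confidence exponent by a power of $n$ whenever $b<1$. We determine the order of this exponent, including logarithms. The oracle property of Section 2 forces polynomial error probabilities at some polynomial density.**

**Condition $(\gamma1)$ removes the loss. Under it, the Ostrovsky–Zelikov rule, started at degree $\log n$, has the exponent that is optimal for known smoothness.**

The lower bounds use the change of measure of (Bahadur, 1960). The passage to a single bad density is a gliding hump argument, as in (Birgé, 1986). The upper bounds use Lepski's method and Talagrand's inequality, with a separate count of the observations near the endpoints.

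## 2. Problem statement. Notation. Conditions.

**D.** We observe independent $\xi_1,\dots,\xi_n$ with density $f\in L_2[-1,1]$. An *estimator* is any sequence $T=(T_n)$ of measurable maps $[-1,1]^n\to L_2$. The $L_2$ norm is $\|\cdot\|$. A density is called *positive* if $\inf f>0$.

Let $L_k=\sqrt{k+1/2}\,P_k$ be the orthonormal Legendre polynomials. Put
$$c_k=\int fL_k,\quad \hat c_k=\frac1n\sum_{i=1}^nL_k(\xi_i),\quad S_Nf=\sum_{k=0}^Nc_kL_k,\quad \hat f_N=\sum_{k=0}^N\hat c_kL_k,$$
$$\rho(f,N)=\sum_{k>N}c_k^2,\qquad A(f,n)=\min_{1\le N\le n/3}\big(\rho(f,N)+N/n\big).$$

With $w(x)=(1-x^2)^{-1/2}$, set $\sigma^2=\sigma^2(f)=\int fw\ge1$. We use four classes of densities.

- $\mathcal G$: those with $f\in L_2$ and $\sigma(f)<\infty$. For these, $\mathbf E\|\hat f_N-f\|^2\le\rho(f,N)+\sigma^2N/n$ by (4.1) below.
- $\mathcal F(\beta,Q)$: those with $\rho(f,N)\le Q^2(N+1)^{-2\beta}$ for all $N\ge0$. Here $\beta,Q>0$. Step 1 shows that $\mathcal F(\beta,Q)\subset\mathcal G$.
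- $W(\beta)$: those with $\rho(f,N)\sim CN^{-2\beta}$ for some $C>0$.
- $\Gamma_n(\gamma)$: those with $\rho(f,2N)\le\gamma\rho(f,N)$ for all $N\ge\log n$. Here $0<\gamma<1$.

The condition of Ostrovsky and Zelikov is
$$(\gamma1):\qquad \limsup_{N\to\infty}\rho(f,2N)/\rho(f,N)<1.$$
It implies $f\in\Gamma_n(\gamma)$ for some $\gamma$ and all large $n$. For $f\in W(\beta)$ any $\gamma>4^{-\beta}$ will do.

Write
$$r_n(\beta)=n^{-\beta/(2\beta+1)},\qquad N_n(\beta)=n^{1/(2\beta+1)}.$$
On $W(\beta)$ we have $A(f,n)\asymp r_n^2(\beta)$. For $x\ge1$ let $H_\beta(x)$ equal $x^{1-\beta}$, $\log(ex)$ or $1$, according as $\beta<1$, $\beta=1$ or $\beta>1$. Define
$$\Lambda_n(\beta)=\frac{N_n(\beta)}{H_\beta(N_n(\beta))}\asymp\begin{cases}n^{\beta/(2\beta+1)},&\beta<1,\\ n^{1/3}/\log n,&\beta=1,\\ n^{1/(2\beta+1)},&\beta>1.\end{cases}$$
The function $x/H_\beta(x)$ is nondecreasing, and
$$\Lambda_n(\beta)\le\min\Big(N_n(\beta),\sqrt{n/N_n(\beta)}\Big)\le n^{1/3}.\tag{2.1}$$

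We say that $T$ *attains the rate at $b$* if for every $Q$ there is $R$ such that
$$\liminf_{n\to\infty}\ \inf_{g\in\mathcal F(b,Q)}\mathbf P_g\big(\|T_n-g\|\le Rr_n(b)\big)>0.$$
This is weaker than a uniform risk bound of order $r_n^2(b)$.

We say that $T$ has the *oracle property* if $\|T_n-g\|^2/A(g,n)$ is bounded in $\mathbf P_g$-probability for each $g\in\mathcal G$. No uniformity in $g$ is required.

The *block estimator* is
$$\hat f=\hat f_{N(n)},\qquad N(n)=\mathop{\rm argmin}_{\log n\le N\le n/3}\tau(N),\qquad \tau(N)=\sum_{k=N+1}^{2N}\hat c_k^2,$$
with ties resolved by taking the largest $N$. This is the Ostrovsky–Zelikov estimator, except for the lower limit $\log n$. We add that limit because $(\gamma1)$ allows the first blocks of coefficients to vanish. Their Theorem D asserts, under $(\gamma1)$, a bound which implies
$$\mathbf P_f\big(\|\hat f-f\|^2>C(f)A(f,n)\big)\le2\exp\Big(-\sqrt{nA(f,n)}\big/\log\log n\Big).\tag{2.2}$$

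Below, $c,C$ are positive constants that may depend on the fixed parameters but not on $n$ or on the degrees. In statements uniform over a class, neither the constants nor the meaning of "large $n$" depend on $f$.

Here is the idea, informally. One observation within $N^{-2}$ of an endpoint adds to $\hat f_N$ a term of norm about $N/n$, while the noise has norm about $\sqrt{N/n}$. A cluster of $m\asymp\sqrt{n/N}$ such observations therefore looks like a real peak. An estimator that attains the rate at $b$ must respond to this cluster at $N\asymp N_n(b)$. But the uniform density produces the same cluster with probability at least $e^{-Cm\log n}$.

In the trigonometric system one observation contributes only about $\sqrt N/n$, so the cluster needs about $\sqrt n$ points at every degree. Under $(\gamma1)$ the cluster may be ignored, because a real peak would also show in the lower blocks.

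## 3. Formulation of the main results.

For $0<b\le\beta$ put
$$\Lambda_n(b,\beta)=\min\big\{\Lambda_n(\beta),\ n^{b/(2b+1)}\log n\big\}.$$

**Theorem 1 (the price of adaptation).** *Fix $b>0$.*

*(a) Let $T$ attain the rate at $b$. For every positive density $f\in\bigcup_Q\mathcal F(b,Q)$ there is $C$ such that, for large $n$,*
$$\mathbf P_f\big(\|T_n-f\|>r_n(b)\big)\ge\exp\big(-Cn^{b/(2b+1)}\log n\big).$$

*(b) Let $T$ attain the rate at $b$. For all $\beta\ge b$ and $Q,R>0$ there is $C$ such that, for large $n$,*
$$\sup_{f\in\mathcal F(\beta,Q)}\mathbf P_f\big(\|T_n-f\|>Rr_n(\beta)\big)\ge e^{-C\Lambda_n(b,\beta)}.$$
*With $\Lambda_n(\beta)$ in the exponent, this holds for every estimator.*

*(c) There is an estimator $T$, depending only on $b$, with the following property. For all $\beta\ge b$ and $Q$ there are $R,c$ such that, for large $n$,*
$$\sup_{f\in\mathcal F(\beta,Q)}\mathbf P_f\big(\|T_n-f\|>Rr_n(\beta)\big)\le e^{-c\Lambda_n(b,\beta)}.$$

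By (2.1), $\Lambda_n(\beta,\beta)=\Lambda_n(\beta)$ for $n\ge3$. Thus $\Lambda_n(\beta)$ is the optimal exponent for known smoothness.

**Corollary 1.** *One estimator can have the exponents $\Lambda_n(\beta)$ on all the balls with $\beta\ge b$ if and only if $b\ge1$. If $T$ attains the rate at every $b>0$, then for every positive $f\in\bigcup_{\beta,Q}\mathcal F(\beta,Q)$ and every $\delta>0$,*
$$\mathbf P_f\big(\|T_n-f\|>n^{-\delta}\big)\ge\exp(-n^\delta)\qquad\text{for large }n.$$

For $b\ge1$ the first assertion follows from (c) and (2.1). For $b<1$ take $\beta=1$ in (b). The second assertion is (a) with small $b$.

**Theorem 2 (the price of the oracle property).**

*(a) If $T$ has the oracle property, there are a positive polynomial density $f$ and numbers $\varepsilon,k>0$ such that*
$$\mathbf P_f(\|T_n-f\|>\varepsilon)\ge n^{-k}\qquad\text{for all large }n.$$
*For any prescribed $\beta>0$, the same conclusion holds at some positive $f\in W(\beta)$.*

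*(b) For every $k>0$ there is an estimator with the oracle property such that, for all $\beta,Q$, a suitable $R$ and large $n$,*
$$\sup_{f\in\mathcal F(\beta,Q)}\mathbf P_f\big(\|T_n-f\|>Rr_n(\beta)\big)\le n^{-k\min(\beta,1)}.$$

The estimators in (b) attain the rate at every $b>0$, so Corollary 1 is not vacuous.

**Corollary 2.** *No estimator satisfies $\mathbf E_g\|T_n-g\|^p=O(A(g,n)^{p/2})$ for all $p\ge2$ and all $g\in\mathcal G$, even with constants depending on $p$ and $g$.*

Indeed, such an estimator has the oracle property. At the polynomial $f$ of Theorem 2(a) we have $A(f,n)=O(1/n)$, and any $p>2k$ gives a contradiction.

**Theorem 3 (no price under $(\gamma1)$).**

*(a) For all $\beta,Q>0$ and $\gamma\in(0,1)$ there are $R,c$ such that, for large $n$, the block estimator satisfies*
$$\sup_{f\in\mathcal F(\beta,Q)\cap\Gamma_n(\gamma)}\mathbf P_f\big(\|\hat f-f\|>Rr_n(\beta)\big)\le e^{-c\Lambda_n(\beta)}.$$

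*(b) For every estimator $T$, every $\beta>0$ and every sequence $\omega_n\to\infty$ there is $f\in W(\beta)$ such that, for every $R$,*
$$\mathbf P_f\big(\|T_n-f\|>Rr_n(\beta)\big)\ge e^{-\omega_n\Lambda_n(\beta)}\qquad\text{for infinitely many }n.$$

On $W(\beta)$ the exponent in (2.2) has order $N_n(\beta)^{1/2}/\log\log n$. The optimal exponent is $N_n(\beta)^{\min(\beta,1)}$, divided by $\log n$ when $\beta=1$. Taking $\omega_n=\log n$ gives the following.

**Corollary 3.** *For $\beta\ge1/2$ the exponent in (2.2) can be replaced on $W(\beta)$ by the larger order $\Lambda_n(\beta)$. For $\beta<1/2$ no estimator satisfies (2.2) at every $f\in W(\beta)$.*

## 4. Proofs.

**STEP 1. Legendre estimates.** The bound $|P_k|\le1$ and Bernstein's inequality $\sqrt{1-x^2}\,P_k^2(x)\le2/(\pi k)$, $k\ge1$ (Szegő, Theorem 7.3.3), give
$$L_k^2\le k+\tfrac12,\qquad L_k^2\le w\qquad(k\ge0).\tag{4.1}$$

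Put $d_j^2=\sum_{2^j\le k<2^{j+1}}c_k^2$ for $j\ge0$, and
$$v(N)=1+\sum_{2^j\le2N}2^{j+1}d_j.$$
By (4.1) and the Cauchy–Schwarz inequality in each block, $\|S_{2N}f\|_\infty\le v(N)$. Hence every polynomial $u$ of degree at most $N$ satisfies
$$\int u^2f=\int u^2S_{2N}f\le v(N)\|u\|^2.\tag{4.2}$$

For $0\le t\le1$ let $I_t=\{x:1-|x|\le t^2\}$ and $q(t)=\int_{I_t}f$. Splitting $f$ at degree $2N$ gives
$$q(t)\le2t^2v(N)+\sqrt2\,t\,\rho(f,2N)^{1/2}.$$
On $\mathcal F(\beta,Q)$ we have $d_j\le Q2^{-j\beta}$. Taking $N=\lceil1/t\rceil$ in the last display, we obtain, uniformly on this class,
$$v(N)\le CH_\beta(N),\qquad q(t)\le C_\alpha t^{1+\alpha}\quad\text{for }0<\alpha<\min(\beta,1).\tag{4.3}$$
Since $\mathbf P_f(w(\xi_1)>y)\le q(1/y)$ for $y\ge1$, the variable $w(\xi_1)$ is uniformly integrable over the class. In particular $\sigma(f)\le C$ there.

For an arbitrary density in $L_2$ we still have
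$$q(t)=o(t)\quad(t\to0),\qquad\sum_{i\ge0}\big(v(2^i)/2^i\big)^2<\infty.\tag{4.4}$$
The first relation follows from $q(t)\le\sqrt2\,t\|f1_{I_t}\|$. For the second, $v(2^i)/2^i-2^{-i}$ is the convolution of $(d_j)\in\ell_2$ with a summable sequence.

**STEP 2. Concentration.** We use Talagrand's inequality in the form of (Massart, 2000). Let $Y_1,\dots,Y_\ell$ be i.i.d. centered Euclidean vectors with $|Y_i|\le B$ and $\mathbf E\langle u,Y_i\rangle^2\le v$ for all unit $u$. Put $X=|\sum Y_i|$. There is an absolute constant $C_0$ such that, for $s>0$, each of the events
$$X>2\mathbf EX+C_0(\sqrt{\ell vs}+Bs),\qquad X<\tfrac12\mathbf EX-C_0(\sqrt{\ell vs}+Bs)\tag{4.5}$$
has probability at most $e^{-s}$.

Let $Z_N=\|\hat f_N-S_Nf\|$, which is nondecreasing in $N$. Let $\nu(t)$ be the number of observations in $I_t$.

**Lemma 1.** *Let $f\in\mathcal G$, $m>0$, $1\le N\le n/m^2$ and $nq(t)\le m/3$. With an absolute constant $c$,*
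$$\mathbf P\big(Z_N>4\sigma\sqrt{N/n},\ \nu(t)\le m/3\big)\le e^{-cN/v(N)}+e^{-c\sqrt{n\max(t,1/N)}},\tag{4.6}$$
$$\mathbf P(\nu(t)>m/3)\le(9nq(t)/m)^{m/3}.\tag{4.7}$$

**Proof.** Let $\Phi=(L_1,\dots,L_N)$. By (4.1), $|\Phi|\le\sqrt2N$ everywhere, and $|\Phi|^2\le2N/\max(t,1/N)$ outside $I_t$. Let $Y_i$ be the vector $\Phi(\xi_i)1\{\xi_i\notin I_t\}$ minus its mean. When $\nu(t)\le m/3$,
$$nZ_N\le X+\sqrt2N\big(\nu(t)+nq(t)\big)\le X+Nm\le X+\sqrt{nN}.$$

By (4.1), $\mathbf EX\le\sigma\sqrt{nN}$. By (4.2) we may take $v=v(N)$ in (4.5). Choose
$$s=c\min\Big\{N/v(N),\ \sqrt{n\max(t,1/N)}\Big\}$$
with $c$ so small that $C_0(\sqrt{nvs}+Bs)\le\sqrt{nN}$. Since $2\sigma+2\le4\sigma$, this proves (4.6).

Inequality (4.7) is the binomial bound $\mathbf P(\nu\ge y)\le(e\,\mathbf E\nu/y)^y$ at $y=m/3$. ∎

Taking $t=0$ and $m=\sqrt{n/N}$, we get for every $N\ge1$
$$\mathbf P\big(Z_N>4\sigma\sqrt{N/n}\big)\le e^{-cN/v(N)}+e^{-c\sqrt{n/N}}.\tag{4.8}$$

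Put $\hat\sigma^2=n^{-1}\sum_i\min(w(\xi_i),\log n)$. Its mean increases to $\sigma^2$ for each $f\in\mathcal G$, and does so uniformly on $\mathcal F(\beta,Q)$. By Hoeffding's inequality, for large $n$ the relation
$$\sigma^2/2\le\hat\sigma^2\le2\sigma^2\tag{4.9}$$
fails with probability at most $2\exp(-n/(8\log^2n))$.

**STEP 3. Proofs of Theorems 1(c) and 2(b).** Given $1\le m\le\sqrt n$, let $\mathcal N$ consist of the powers of two in $[1,n/m^2]$. Let $\tilde N$ be the least $N\in\mathcal N$ such that
$$\|\hat f_M-\hat f_N\|\le8\hat\sigma\sqrt{M/n}\qquad\text{for all }M\in\mathcal N,\ M\ge N.$$
Put $T_n=\hat f_{\tilde N}$.

For $N\in\mathcal N$ let $\Omega_N$ be the event that (4.9) holds and $Z_M\le4\sigma\sqrt{M/n}$ for all $M\in\mathcal N$ with $M\ge N$. Suppose that either $\rho(f,N)\le N/n$ or $N=\max\mathcal N$. Then $\tilde N\le N$ on $\Omega_N$. This is trivial in the second case, and in the first
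$$\|\hat f_M-\hat f_N\|\le Z_M+\rho(f,N)^{1/2}\le5\sigma\sqrt{M/n}\le8\hat\sigma\sqrt{M/n}.$$
Comparing $T_n$ with $\hat f_N$, we obtain on $\Omega_N$
$$\|T_n-f\|\le16\sigma\sqrt{N/n}+\rho(f,N)^{1/2}.\tag{4.10}$$

*Theorem 1(c).* Take $m=n^{b/(2b+1)}$, so that $n/m^2=N_n(b)$. Let $N$ be the least element of $\mathcal N$ that is at least $(1+Q^2)N_n(\beta)$, or $\max\mathcal N$ if there is none. Then $N\asymp N_n(\beta)$ and (4.10) applies, so $\|T_n-f\|\le Rr_n(\beta)$ on $\Omega_N$.

It remains to bound $\mathbf P(\Omega_N^c)$. The set $\mathcal N$ has $O(\log n)$ elements, and (4.3) gives $M/v(M)\ge c\Lambda_n(\beta)$ for $M\ge N$.

If $\beta=b$ or $b\ge1$, then $\sqrt{n/M}\ge m\ge\Lambda_n(\beta)$ on $\mathcal N$, by (2.1). Summing (4.8) finishes the proof.

Otherwise choose $b<\alpha<\min(\beta,1)$ and $t=\log^2n/N_n(b)$. Then $\sqrt{nt}=m\log n$. Since $n/m=N_n(b)^{1+b}$, for large $n$ we have
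$$9nq(t)/m\le CN_n(b)^{b-\alpha}\log^4n\le n^{-c}.$$
Use (4.7) once and sum (4.6) over $M$. This gives
$$\mathbf P(\Omega_N^c)\le C\log n\,\big(e^{-c\Lambda_n(\beta)}+e^{-cm\log n}\big),$$
as required.

*Theorem 2(b).* Take the constant $m=3k+1$. For $f\in\mathcal F(\beta,Q)$ choose $N$ as above, and let $t=n^{-1}\log^4n$. The terms from (4.6) and (4.9) decrease faster than every power of $n$. The term (4.7) is at most $(Cn^{-\alpha}\log^8n)^{m/3}$. Choosing $\alpha<\min(\beta,1)$ with $\alpha m/3>k\min(\beta,1)$ proves the probability bound.

For the oracle property fix $g\in\mathcal G$ and $\lambda\ge1$. Let $N$ be the least power of two that is at least $\lambda nA(g,n)$. Then $N\ge\lambda$. Also $N\in\mathcal N$ for large $n$, because $A(g,n)\to0$. The minimizer defining $A(g,n)$ is at most $nA(g,n)\le N$, so
$$\rho(g,N)\le A(g,n)\le N/n.$$
Thus (4.10) gives $\|T_n-g\|^2\le C\sigma^2\lambda A(g,n)$ on $\Omega_N$.

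Apply Lemma 1 with $t=\lambda/n$. By (4.4), $nq(t)\to0$. Therefore
$$\limsup_{n\to\infty}\mathbf P_g(\Omega_N^c)\le\sum_{2^i\ge\lambda}e^{-c2^i/v(2^i)}+\sum_{i\ge0}e^{-c\sqrt{\max(\lambda,2^i)}}.$$
Both sums tend to zero as $\lambda\to\infty$. For the first, use (4.4) and $e^{-c/x}\le Cx^2$. ∎

**STEP 4. Proof of Theorem 3(a).** We first show that the high blocks are rarely small.

**Lemma 2.** *If $\|f\|\le U$, there are $c_0,N_0$ depending only on $U$ such that*
$$\mathbf P\big(\tau(N)\le c_0N/n\big)\le2e^{-c_0\min(N,\sqrt n)},\qquad N\ge N_0.$$

**Proof.** Put $\delta=1/(32U^2)$ and $J=\{x:|x|\le1-\delta,\ f(x)\le4U^2\}$. Each of the two restrictions removes probability at most $1/4$, so $\int_Jf\ge1/2$. Except with probability $e^{-n/8}$, the number $\ell$ of observations in $J$ is at least $n/4$.

Condition on the indices of these observations, with $\ell\ge n/4$, and on the values of all the others. The observations in $J$ are then i.i.d. with a density $f_J\le8U^2$.

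Let $\Psi=(L_{N+1},\dots,L_{2N})$. Laplace's formula (Szegő, Theorem 8.21.2) gives
$$L_k^2(\cos\theta)=\frac{1+\sin((2k+1)\theta)}{\pi\sin\theta}+O(1/k),$$
uniformly on compact subsets of $(0,\pi)$. Hence $N/4\le|\Psi|^2\le CN$ on $J$ for large $N$.

Put $Y_i=\Psi(\eta_i)-\Psi(\eta_i')$ for $i\le\ell$, where all $\eta_i,\eta_i'$ are independent with density $f_J$. In (4.5) we may take $B=C\sqrt N$ and $v=16U^2$. Bessel's inequality gives $|\mathbf E\Psi(\eta_1)|^2\le8U^2$, so $\mathbf E|Y_i|^2\ge N/4$ for large $N$.

Thus $\mathbf EX^2\ge\ell N/4$. Expanding the fourth power gives $\mathbf EX^4\le3\ell^2B^4$. By Hölder's inequality,
$$\mathbf EX\ge(\mathbf EX^2)^{3/2}(\mathbf EX^4)^{-1/2}\ge c\sqrt{nN}.$$
The lower deviation bound in (4.5) now yields
$$\mathbf P\big(X\le2c_1\sqrt{nN}\big)\le e^{-2c_2\min(N,\sqrt n)}.$$

The variable $X$ is distributed as the distance between two conditionally independent copies of $\sum_{i\le n}\Psi(\xi_i)$. If both copies have norm at most $c_1\sqrt{nN}$, their distance is at most $2c_1\sqrt{nN}$. So the conditional probability of $\tau(N)\le c_1^2N/n$ is at most $e^{-c_2\min(N,\sqrt n)}$. ∎

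Now let $f\in\mathcal F(\beta,Q)\cap\Gamma_n(\gamma)$, so that $\|f\|^2\le\frac12+Q^2$. For $N\ge\log n$ we have $(1-\gamma)\rho(f,N)\le\sum_{N<k\le2N}c_k^2$. Therefore
$$\|\hat f_N-f\|\le(1-\gamma)^{-1/2}\big(\sqrt{\tau(N)}+2Z_{2N}\big).\tag{4.11}$$

Put $N_*=\lceil N_n(\beta)\rceil$, which lies in the search range for large $n$. Consider three events.

1. $Z_{2N_*}\le4\sigma\sqrt{2N_*/n}$. This implies $\tau(N(n))\le\tau(N_*)\le C_1N_*/n$.
2. $\tau(N)>c_0N/n$ for all $N_*\le N\le n/3$. Together with the first event, this implies $N(n)\le C_2N_*$, where $C_2=\lceil C_1/c_0\rceil$.
3. $Z_M\le4\sigma\sqrt{M/n}$ for $M=2C_2N_*$.

On their intersection, (4.11) gives $\|\hat f-f\|\le Rr_n(\beta)$. By (4.8), (4.3), Lemma 2 and (2.1), the intersection fails with probability at most $Cne^{-c\Lambda_n(\beta)}$. The factor $Cn$ is absorbed by decreasing $c$. ∎

**STEP 5. Peaks at the endpoint.** For integers $D\ge1$ consider the polynomial densities
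$$h_D(x)=\frac D2\Big(\frac{1+x}2\Big)^{D-1}.$$
In particular $h_1$ is uniform. The Rodrigues formula and integration by parts give
$$\mu_k(D):=\int h_DP_k=\prod_{i=1}^k\frac{D-i}{D+i},\qquad 0\le\mu_k(D)\le e^{-k(k+1)/D}.\tag{4.12}$$
The product vanishes for $k\ge D$. For $k<D$ the upper bound follows from $(1-y)/(1+y)\le e^{-2y}$. Consequently
$$\rho(h_D,N)\le e^{-(N+1)^2/D}\sum_{k\ge1}2k\,e^{-k(k+1)/D}\le De^{-(N+1)^2/D},$$
because the sum is a lower Riemann sum for $\int_0^\infty e^{-y/D}dy$.

Write $\phi_K=h_{K^2}$ for integers $K\ge1$. For every $\beta>0$,
$$\rho(\phi_K,N)^{1/2}\le Ke^{-(N+1)^2/(2K^2)}\le C_\beta K^{1+\beta}(N+1)^{-\beta}.\tag{4.13}$$
Direct integration gives $\|h_D\|^2=D^2/(4D-2)$ and $\sigma^2(h_D)=\frac D2\mathrm B(D-\frac12,\frac12)$. Hence
$$K/2\le\|\phi_K\|\le K/\sqrt2,\qquad\sigma^2(\phi_K)\le CK.$$

**Lemma 3.** *Let $\psi_\beta$ be the density proportional to $\sum_{D\ge1}D^{-(3+\beta)/2}h_D$. Then $\psi_\beta$ is positive, belongs to $W(\beta)$, and satisfies $\psi_\beta\ge cK^{-2}H_\beta(K)\phi_K$ for all $K$.*

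**Proof.** The series converges in $L_2$, and its first term is a positive constant.

By (4.12), $\mu_k(\lceil yk^2\rceil)\to e^{-1/y}$ for $y>0$. Write the sum below as an integral over $y$, with $D=\lceil yk^2\rceil$. By (4.12) the integrand is at most $C\min(1,y^{-(3+\beta)/2})$. Dominated convergence gives
$$k^{1+\beta}\sum_DD^{-(3+\beta)/2}\mu_k(D)\to\int_0^\infty y^{-(3+\beta)/2}e^{-1/y}\,dy\in(0,\infty).$$
So $c_k(\psi_\beta)\sim Ck^{-\beta-1/2}$, and $\psi_\beta\in W(\beta)$.

Finally, $h_D\ge DK^{-2}\phi_K$ for $D\le K^2$, and $\sum_{D\le K^2}D^{-(1+\beta)/2}\ge cH_\beta(K)$. ∎

For a positive density $f$, a number $0<\varepsilon\le1/2$ and an integer $K\ge6\|f\|$, define
$$g=f[\varepsilon,K]=(1-p)f+p\phi_K,\qquad p=\varepsilon/K.$$
Then
$$\varepsilon/3\le\|g-f\|\le\varepsilon,\qquad\rho(g,N)^{1/2}\le\rho(f,N)^{1/2}+C_\beta\varepsilon K^\beta(N+1)^{-\beta}.\tag{4.14}$$

Let $\mathrm{KL}(g|f)=\int g\log(g/f)$. By convexity,
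$$\mathrm{KL}(g|f)\le p\,\mathrm{KL}(\phi_K|f)\le\frac\varepsilon K\log\frac{K^2}{\inf f}.\tag{4.15}$$
If $f\ge a\psi_\beta$ with $a>0$, then $g\ge f/2$ and Lemma 3 give
$$\mathrm{KL}(f|g)\le\int\frac{(g-f)^2}g\le2p^2\int\frac{\phi_K^2}f\le\frac{C\varepsilon^2}{aH_\beta(K)}.\tag{4.16}$$

We also use a standard consequence of data processing. For any two densities $f',f''$ and any event $E$ determined by $n$ observations,
$$\mathbf P_{f'}(E)\log\frac1{\mathbf P_{f''}(E)}\le n\,\mathrm{KL}(f'|f'')+\log2.\tag{4.17}$$

**STEP 6. Proof of Theorem 1(a), (b).**

(a) Let $f\in\mathcal F(b,Q)$ be positive. Choose $R$ for the class $\mathcal F(b,Q+1)$ as in the definition of attaining the rate. Put $g=f[\varepsilon,K]$ with
$$\varepsilon=3(R+2)r_n(b),\qquad K=\lfloor\eta N_n(b)\rfloor.$$
Since $r_n(b)N_n(b)^b=1$, (4.14) gives $g\in\mathcal F(b,Q+1)$ when the constant $\eta>0$ is small.

The event $E=\{\|T_n-g\|\le Rr_n(b)\}$ has $\mathbf P_g$-probability bounded away from zero for large $n$. On $E$ we have $\|T_n-f\|\ge2r_n(b)$. By (4.15),
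$$n\,\mathrm{KL}(g|f)\le Cn^{b/(2b+1)}\log n.$$
Now apply (4.17).

(b) First let $T$ be arbitrary. Fix $a\in(0,1)$ so small that $f=(1-a)h_1+a\psi_\beta\in\mathcal F(\beta,Q/2)$. Put
$$g=f\big[9Rr_n(\beta),\lfloor\eta N_n(\beta)\rfloor\big].$$
For small $\eta$ we have $g\in\mathcal F(\beta,Q)$. By (4.16), $n\,\mathrm{KL}(f|g)\le C\Lambda_n(\beta)$.

Let $E=\{\|T_n-f\|\le Rr_n(\beta)\}$. If $\mathbf P_f(E)<1/2$, there is nothing to prove. Otherwise (4.17) gives $\mathbf P_g(E)\ge e^{-C\Lambda_n(\beta)}$, and $\|T_n-g\|\ge2Rr_n(\beta)$ on $E$.

This proves the bound with $\Lambda_n(\beta)$, and hence the case $\beta=b$. For $\beta>b$ combine it with (a) at $f=h_1$, using $r_n(b)\ge Rr_n(\beta)$ for large $n$. ∎

**STEP 7. Proofs of Theorems 2(a) and 3(b).** Let $g_0$ be $h_1$ or $\psi_\beta$. Let $\mathcal C$ be the set of finite mixtures of $g_0$ and the $\phi_K$ in which $g_0$ has positive weight. All members of $\mathcal C$ are positive. They are polynomials when $g_0=h_1$, and they lie in $W(\beta)$ when $g_0=\psi_\beta$.

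In both proofs we choose increasing sample sizes $n_j$ and densities $g_j=g_{j-1}[\varepsilon_j,K_j]\in\mathcal C$. With $\varepsilon_0=n_0=1$, we require
$$\varepsilon_j\le\frac{\varepsilon_{j-1}}{2jn_{j-1}},\qquad K_j\ge6\|g_{j-1}\|.\tag{4.18}$$

We first record what follows from any such choice. We have $\sum_{i>j}\varepsilon_i\le\varepsilon_j/((j+1)n_j)$. By (4.14), $g_j$ converges in $L_2$ to a density
$$g=a_0g_0+\sum_{j\ge1}a_j\phi_{K_j},\qquad a_0>0,\quad0\le a_j\le\varepsilon_j/K_j.$$
It belongs to $\mathcal G$, since $\sigma^2(g)\le\sigma^2(g_0)+C\sum\varepsilon_j$. Moreover,
$$\|g-g_j\|\le\frac{\varepsilon_j}{j+1},\qquad g\ge g_j\prod_{i>j}\Big(1-\frac{\varepsilon_i}{K_i}\Big)\ge\Big(1-\frac1{2n_j}\Big)g_j.$$
The first inequality gives $\|g-g_{j-1}\|\ge\varepsilon_j/4$ for $j\ge11$. The second gives $\mathbf P_g\ge\frac12\mathbf P_{g_j}$ on samples of size $n_j$. So, with $E_j=\{\|T_{n_j}-g_{j-1}\|\le\varepsilon_j/8\}$,
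$$\mathbf P_g\big(\|T_{n_j}-g\|\ge\varepsilon_j/8\big)\ge\tfrac12\mathbf P_{g_j}(E_j),\qquad j\ge11.\tag{4.19}$$

*Theorem 2(a).* Suppose that the conclusion fails at every member of $\mathcal C$. Then for all $f\in\mathcal C$ and $\varepsilon,k>0$,
$$\mathbf P_f(\|T_n-f\|>\varepsilon)<n^{-k}\quad\text{for infinitely many }n.\tag{4.20}$$

At stage $j$ fix $\varepsilon_j$ as in (4.18), and put $K_j=\lfloor\varepsilon_j^2n_j/j^2\rfloor$, with $n_j$ still to be chosen. The ratio $n_j\varepsilon_j/K_j$ stays bounded as $n_j$ grows. Hence, for all large $n_j$, condition (4.18) holds, $\rho(g_{j-1},K_j)^{1/2}\le\varepsilon_j/j$, and by (4.15)
$$n_j\mathrm{KL}(g_j|g_{j-1})+\log2\le C_j\log n_j,$$
where $C_j$ does not depend on $n_j$.

By (4.20) we can choose such an $n_j$ with $\mathbf P_{g_{j-1}}(E_j^c)<n_j^{-2C_j}$. Then (4.17) gives $\mathbf P_{g_j}(E_j^c)\le1/2$. So the probability in (4.19) is at least $1/4$.

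On the other hand, $jK_j/n_j\le\varepsilon_j^2/j\le1/4$, and (4.13) gives
$$\rho(g,jK_j)^{1/2}\le\varepsilon_j\Big(\frac1j+e^{-j^2/2}+\frac1{j+1}\Big).$$
Thus $A(g,n_j)=o(\varepsilon_j^2)$. This contradicts the oracle property at $g$. ∎

*Theorem 3(b).* Take $g_0=\psi_\beta$. If some $f\in\mathcal C$ has the required property, we are done. Otherwise each $f\in\mathcal C$ admits $R(f)>0$ such that
$$\mathbf P_f\big(\|T_n-f\|\le R(f)r_n(\beta)\big)\ge1/2\qquad\text{for large }n.$$

At stage $j$ put
$$\kappa_j=8\big(R(g_{j-1})+j\big),\qquad\varepsilon_j=\kappa_jr_{n_j}(\beta),\qquad K_j=\big\lfloor(2^j\kappa_j)^{-1/\beta}N_{n_j}(\beta)\big\rfloor.$$
For large $n_j$, condition (4.18) holds and $\mathbf P_{g_{j-1}}(E_j)\ge1/2$. By (4.16) and (4.17),
$$\mathbf P_{g_j}(E_j)\ge e^{-C_j\Lambda_{n_j}(\beta)},$$
where $C_j$ does not depend on $n_j$. Choose $n_j$ so large that the right side is at least $2\exp(-\omega_{n_j}\Lambda_{n_j}(\beta))$. Since $\varepsilon_j/8\ge jr_{n_j}(\beta)$, (4.19) gives the asserted inequality at $g$ for every $R$.

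It remains to check that $g\in W(\beta)$. We have $\varepsilon_jK_j^\beta\le2^{-j}$, and $\phi_{K_j}$ has degree less than $K_j^2$. By (4.13),
$$N^\beta\rho(g-a_0\psi_\beta,N)^{1/2}\le C_\beta\sum_{j:\,K_j^2>N}2^{-j}\to0.$$
Therefore $\rho(g,N)\sim a_0^2\rho(\psi_\beta,N)$. ∎

**Remark 1.** The densities of Step 7 are nondecreasing. So Theorem 2(a) holds even if the oracle property is required only at nondecreasing members of $\mathcal G$.

**Remark 2.** The obstruction in Corollary 2 comes from adaptation. For a deterministic $N\le n$, apply (4.5) with $B=2\sqrt2N$ and $v=\sigma^2N$. It gives $Z_N\le C\sigma(1+s)\sqrt{N/n}$ with probability at least $1-e^{-s}$. Thus the projection estimator with the oracle degree satisfies all the moment bounds in that corollary.

## 5. Adaptive confidence intervals.

Under the tail condition, the optimal exponent is also attained by a ball computed from the data. Fix $\gamma\in(0,1)$ and put
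$$\hat R_n=(1-\gamma)^{-1/2}\Big(\sqrt{\tau(N(n))}+16\hat\sigma\sqrt{N(n)/n}\Big).$$

**Theorem 4.** *For each $f\in W(\beta)$ with $4^{-\beta}<\gamma$ there are $R,c,n_0$, depending on $f$ and $\gamma$, such that*
$$\mathbf P_f\big(\|\hat f-f\|\le\hat R_n\le Rr_n(\beta)\big)\ge1-e^{-c\Lambda_n(\beta)},\qquad n\ge n_0.\tag{5.1}$$
*If $\Lambda_n(\beta)$ is replaced by $\omega_n\Lambda_n(\beta)$ with $\omega_n\to\infty$, no choice of center and radius satisfies (5.1) at every $f\in W(\beta)$. If the center attains the rate at every $b>0$, no radius satisfies (5.1) at any positive $f\in W(\beta)$.*

**Proof.** On the three events of Step 4 we have $N(n)\le C_2N_*$, $\tau(N(n))\le C_1N_*/n$ and
$$\rho(f,N(n))\le\|\hat f-f\|^2\le Cr_n^2(\beta).$$
Since $\rho(f,N)\ge cN^{-2\beta}$ for $N\ge1$, it follows that $N(n)\ge c_3N_*$.

Require also (4.9), and $Z_{2N}\le4\sigma\sqrt{2N/n}$ for all $c_3N_*\le N\le C_2N_*$. By (4.8), the total failure probability remains at most $Cne^{-c\Lambda_n(\beta)}$. On the resulting event,
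$$2Z_{2N(n)}\le16\hat\sigma\sqrt{N(n)/n},$$
so (4.11) gives $\|\hat f-f\|\le\hat R_n$. The bounds on $N(n)$, $\tau(N(n))$ and $\hat\sigma$ give $\hat R_n\le Rr_n(\beta)$.

For any center $T_n$, the event in (5.1) implies $\|T_n-f\|\le Rr_n(\beta)$. The second assertion therefore follows from Theorem 3(b), applied with $\sqrt{\omega_n}$. The third follows from Corollary 1. ∎

The exponents above are determined up to constant factors, at fixed multiples of the rate. The price of adaptation comes from classes with no common bound on $\|f\|_\infty$. We make no such claim for uniformly bounded densities or for the regression problem.

## References

Bahadur R.R. On the asymptotic efficiency of tests and estimates. *Sankhyā*, 1960, v. 22, 229–252.

Bauer F., Reiß M. Regularization independent of the noise level: an analysis of quasi-optimality. *Inverse Problems*, 2008, v. 24; arXiv:0710.1045.

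Birgé L. On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields*, 1986, v. 71, 271–291.

Birgé L. Model selection for density estimation with $L_2$-loss. *Probab. Theory Related Fields*, 2014, v. 158; arXiv:0808.1416.

Birgé L., Massart P. From model selection to adaptive estimation. In: *Festschrift for Lucien Le Cam*, Springer, 1997, 55–87.

Brown L.D., Low M.G. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 1996, v. 24, 2524–2535.

Cai T.T., Low M.G. Adaptation under probabilistic error for estimating linear functionals. *J. Multivariate Anal.*, 2006, v. 97, 231–245.

Devroye L., Lerasle M., Lugosi G., Oliveira R.I. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016, v. 44, 2695–2725.

Efroimovich S. Nonparametric estimation of a density of unknown smoothness. *Theory Probab. Appl.*, 1985, v. 30, 557–568.

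Lepski O. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990, v. 35, 454–466.

Lerasle M. Optimal model selection in density estimation. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012, v. 48; arXiv:0910.1654.

Ma T., Verchand K.A., Samworth R.J. High-probability minimax lower bounds. arXiv:2406.13447, 2024.

Massart P. About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.*, 2000, v. 28, 863–884.

Ostrovsky E., Sirota L. Universal adaptive estimations and confidence intervals in the nonparametric statistics. arXiv:math/0406535, 2004.

Ostrovsky E., Zelikov Y. Adaptive optimal nonparametric regression and density estimation based on Fourier–Legendre expansion. arXiv:0706.0881, 2007.

Szabó B., van der Vaart A.W., van Zanten J.H. Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.*, 2015, v. 43, 1391–1428.

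Szegő G. *Orthogonal Polynomials.* Amer. Math. Soc. Colloq. Publ., v. 23, 4th ed., 1975.
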